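# The Curse of Dimensionality for Linear Elliptic PDEs: Parametric Lower Bounds and an Exponential Quantum Speedup

Claude

*Autonomous unpublished manuscript*

**Abstract.** Approximation theorems for high-dimensional PDEs often build a network for the solution out of copies of the networks for the coefficients. We show that such constructions cannot escape the curse of dimensionality for $-\operatorname{div}(a\nabla u)=1$ on the unit cube, even when the ellipticity ratio $\kappa$ is polynomial in the dimension $d$. Every randomized algorithm needs $\kappa^{\Omega(d)}$ values of $a$ to estimate the mean of $u$ within a factor of two. For suitable activation functions, there is a coefficient network with $3d+1$ parameters whose solution needs $\kappa^{\Omega(d)}$ real parameters. A mesh matches this bound up to the constant in the exponent. Both lower bounds are unconditional. In contrast, a quantum computer estimates the mean in polynomial time by simulating gradient descent in function space. Steady heat conduction therefore admits an exponential quantum speedup over all classical algorithms that query the conductivity.

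## 1 Introduction

The equation $-\operatorname{div}(a\nabla u)=f$ describes the steady temperature of a body with conductivity $a$. A mesh for $u$ has exponentially many cells in the dimension, yet there are two reasons to expect this equation to be easy. First, its solution is an expectation over a diffusion process, which invites Monte Carlo methods. Second, its solution minimizes a strongly convex energy, on which gradient descent converges at a rate independent of the dimension.

Both observations have led to approximation theorems for neural networks. Marwah, Lipton and Risteski [2021] unroll gradient descent into an architecture that contains the coefficient networks as subnetworks. Their informal theorem says that coefficients with $N$ parameters give a solution with $\mathrm{poly}(d)N$ parameters. Their formal bound grows by a factor $d^2$ at each step, and they leave open whether the resulting exponential dependence on the condition number can be improved.

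Simulating the diffusion avoids this growth, but its steps must resolve the coefficient, and a small network can vary on an exponentially small scale. One might hope to average those scales out, since the solution has bounded energy however rough the coefficient is. This leads to the following question.

**Question.** *Do access to the coefficient and a polynomial ellipticity ratio suffice to escape the curse of dimensionality?*

We show that the answer is no for randomized algorithms. It is also no for networks, even when their weights depend on the coefficient in an arbitrary way. For quantum algorithms the answer is yes.

## 2 Overview of Results

We work with the simplest equation of this type.

**Definition 1 (Heat conduction problem).** Let $\Omega=(0,1)^d$ and let $a:\Omega\to[1,\kappa]$ be measurable. We denote by $u_a$ the weak solution of
$$-\operatorname{div}(a\nabla u)=1\ \text{ in }\Omega,\qquad u=0\ \text{ on }\partial\Omega .$$
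The coefficient is *two-phase* if it takes only the values $1$ and $\kappa$.

**Theorem (Informal).** *Let $\kappa$ be a large enough polynomial in $d$. Estimating $\int u_a$ from values of a two-phase coefficient takes $2^{\Omega(d\log d)}$ classical queries, but only $\mathrm{poly}(d)$ quantum time. For suitable activation functions, a coefficient network with $O(d)$ parameters can have a solution that needs $2^{\Omega(d\log d)}$ parameters.*

The proof constructs two random composite materials, one insulating and one conducting, that no classical algorithm can tell apart with few queries. By placing one or the other under each of exponentially many conducting blocks, we make $u_a$ close to a multiple of any prescribed Boolean function of the block. The coefficient determines this function, but its values are of almost no help in computing it.

**Organization of the paper.** Section 3 discusses earlier work and Section 4 fixes notation. The main theorem is stated in Section 5 and proved in Section 6, with technical lemmas deferred to the Appendix. Section 7 gives a consequence for operator learning.

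## 3 Prior Work

The gradient descent technique of Marwah et al. [2021] was carried over to Barron spaces by Chen, Lu and Lu [2021] and to nonlinear problems by Marwah et al. [2023]. Chen et al. [2026] prove a regularity theorem for coefficients in spectral Barron spaces. Another line of work converts random walks into networks [Grohs and Herrmann, 2020; Beznea et al., 2022; Kleinberg and Kruse, 2026]. All of these results need a diffusion coefficient that is constant or quantitatively regular. On the negative side, Feischl et al. [2025] show that, under a complexity assumption, the Monte Carlo rate cannot be beaten when integrating networks. This is a polynomial lower bound.

Montanaro and Pallister [2016] found polynomial quantum speedups for finite elements in fixed dimension and pointed to high dimension as a source of larger ones. For the constant-coefficient heat equation, Linden et al. [2022] found at most a quadratic speedup among the methods they compared, which include random walks. Quantum solvers for heterogeneous media include those of Liu et al. [2023], Balazi et al. [2026] and Childs et al. [2026]. The last authors stress that beating a mesh does not establish a speedup over all classical methods. Wang et al. [2026] prove lower bounds for particular randomized linear solvers.

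Superpolynomial separations from all classical query algorithms are known for quantum walks [Childs et al., 2003], coupled oscillators [Babbush et al., 2023] and adiabatic evolution without a sign problem [Gilyén et al., 2021]. We know of no earlier exponential separation for the diffusion equation of Definition 1.

We borrow several ideas:

- Hiding a simple structure behind random names comes from Childs et al. [2003].
- Certifying one case by a flow and the other by a potential is the principle of connectivity span programs [Belovs and Reichardt, 2012; Jarret et al., 2018].
- Nonlocal effects of thin conductors are familiar in homogenization [Camar-Eddine and Seppecher, 2002].
- Our wires follow digit-fixing routes [Valiant and Brebner, 1981].
- Our quantum algorithm is the iteration of Moulinec and Suquet [1998], whose quantum implementation was proposed by Liu et al. [2023]. We only add an error analysis that is polynomial in $d$ for discontinuous coefficients.

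The new ingredient is the random material and the lower bounds that follow from it.

## 4 Notation and Definitions

Norms without a subscript are $L^2$ norms, and $O(\cdot)$ hides absolute constants. We write $v_Z$ for the mean of $v$ over a set $Z$, and $[q]=\{0,\dots,q-1\}$. Boxes are axis-parallel and half-open.

For $v\in H_0^1(\Omega)$, let $\mathcal E(v)=\int a|\nabla v|^2$ and $\mathcal J(v)=2\int v-\mathcal E(v)$. The weak formulation gives the standard facts
$$\mathcal J(u_a)=\mathcal E(u_a)=\int u_a,\qquad \mathcal J(u_a)-\mathcal J(v)=\mathcal E(u_a-v),\qquad \Big(\int v\Big)^2\le \mathcal E(v)\int u_a. \tag{1}$$

On a box $B$ with sides at most $H$, the Poincaré inequality reads $\int_B(v-v_B)^2\le (H/\pi)^2\int_B|\nabla v|^2$ in every dimension. Hence, if sets $Z_i\subset B$ cover each point at most twice,
$$\sum_i|Z_i|\,(v_{Z_i}-v_B)^2\le H^2\int_B|\nabla v|^2. \tag{2}$$

**Definition 2 (Resolution and queries).** A coefficient has *resolution* $n$ if it is constant on each cube, or *voxel*, of the grid $2^{-n}\mathbb Z^d$ and takes values in $2^{-n}\mathbb Z$. A classical query returns its value on one voxel. A quantum query is the usual reversible form of this map, applied in superposition.

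**Definition 3 (Networks).** A network is a directed acyclic graph of units. Each unit applies an activation function, or the identity, to an affine combination of inputs and earlier units. Its *parameters* are its weights and biases, which may be arbitrary real numbers.

## 5 Main Result

**Assumptions.** We assume that (i) $d\ge d_0$ for a large absolute constant $d_0$, and (ii) $\kappa$ is an integer with $\kappa\ge d^{100}$. We have not tried to optimize any exponent.

**Theorem 1 (Main Theorem).** *There is an absolute constant $\gamma>0$ such that the following hold under Assumptions (i) and (ii).*

1. ***Randomized algorithms.*** *Suppose an algorithm estimates $\int u_a$ within a factor of two, with probability at least $2/3$, for every two-phase $a$ of resolution $\lceil d\log_2\kappa\rceil$. Then it makes at least $\kappa^{\gamma d}$ queries in the worst case.*

2. ***Networks.*** *For every integer $1\le r\le\kappa$ there are a set $\Sigma$ of two $C^r$ activation functions and a network $a:\Omega\to[1,\kappa]$, with $3d+1$ parameters and activations in $\Sigma$, with the following property. Let $\hat u$ be any network whose activations are the square, the ReLU, or members of $\Sigma$ and their derivatives of order at most $r$. If*
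$$\|\hat u-u_a\|\le\tfrac1{10}\|u_a\|,$$
*then $\hat u$ has at least $\kappa^{\gamma d}$ parameters.*

3. ***Quantum algorithms.*** *For every $a:\Omega\to[1,\kappa]$ of resolution $n$ and every $\epsilon\in(0,1)$, a quantum algorithm estimates $\int u_a$ to relative error $\epsilon$, with probability at least $2/3$, using $\mathrm{poly}(d,n,\kappa,1/\epsilon)$ queries and gates.*

Part 2 is optimal up to the value of $\gamma$.

**Lemma 1.** *Every $a:\Omega\to[1,\kappa]$ satisfies $\int u_a\ge 1/(32\kappa d^2)$. Under the Assumptions, some ReLU network with at most $\kappa^d$ parameters approximates $u_a$ to relative error $1/10$.*

*Proof.* The function $v=\min\{1,4d\operatorname{dist}(\cdot,\partial\Omega)\}$ has $\int v\ge1/2$ and $\mathcal E(v)\le8\kappa d^2$, so (1) gives the first claim. It follows that $\|\nabla u_a\|^2\le\int u_a\le32\kappa d^2\|u_a\|^2$.

By the Poincaré inequality, averaging $u_a$ over cubes of side $1/\lceil20d\sqrt\kappa\rceil$ has relative error less than $1/10$. The indicator of a cube is an $L^2$ limit of ReLU networks with $O(d)$ parameters, and $O(d)(21d\sqrt\kappa)^d\le\kappa^d$. ∎

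**Remark 1.** One activation in $\Sigma$ is a lookup table of exponential size. Part 2 therefore rules out constructions that work for arbitrary activations, including all that use the coefficient network as a black box. It is not a lower bound for coefficients that are small ReLU networks.

**Remark 2.** The activations allowed in $\hat u$ are modeled on the theorem of Marwah et al. [2021]. There is no conflict with their formal statement, which has a spectral hypothesis and an error term depending on derivatives of the coefficients. Part 2 shows that a polynomial ellipticity ratio cannot replace such hypotheses.

## 6 Proof of Main Result

We begin with the intuition. Each piece of conductor in our material carries a hidden integer label between $0$ and $q^T$. Wires join only equal labels, and pieces that are close in space have close labels. If different labels never touch, a function of the label is a Lipschitz potential that is constant on every conductor, so the material insulates.

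Now let consecutive labels touch at the finest scale. A current must cross about $q^T$ such junctions in series, but there are so many in parallel that the material conducts. An algorithm that follows the wires changes its label by at most one per junction. It can observe labels only through a noisy signal of sensitivity $O(q^{-T})$, so it cannot tell the two cases apart.

### 6.1 Defining a Random Labyrinth

Let $q$ be the largest power of two with $q^{25}\le\kappa$, and set
$$T=\Big\lfloor\frac{d-7}{40}\Big\rfloor,\qquad m=10T,\qquad k=2m+3,\qquad \mathcal D=[q]^m,\qquad D=q^m,\qquad Q=\lfloor q^{T/3}\rfloor .$$
Then $2k\le d-1$ and $q\ge d^3$, and we may assume $T\ge10$. A labyrinth has a *type* $b\in\{0,1\}$. The type enters only through the last of the widths
$$w_j=q^{T-j}\quad(0\le j<T),\qquad w_T=2-b .$$

**Labels.** A *cluster* of level $j\le T$ is a word $C\in\mathcal D^j$. Its *terminals* are the pairs $(C,y)$ with $y\in\mathcal D$. If $j<T$, its children are the words $Cs$ with $s\in\mathcal D$.

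Each cluster receives a *window* $J(C)$ of $w_j$ consecutive integers. Let $I(C)$ be the intersection of the windows of $C$ and its ancestors. The root has window $[w_0]$. To sample $J(Cs)$, draw a uniform point of $I(C)$ and then a uniform window among the $w_{j+1}$ that contain it. Each terminal receives a uniform *label* $p(C,y)\in I(C)$. All draws use independent randomness.

A window $J$ has probability $|I(C)\cap J|/(|I(C)|w_{j+1})$. Therefore
$$\Pr\big[J(Cs)=J,\ p(Cs,y')=p\ \big|\ I(C)\big]=\frac1{|I(C)|\,w_{j+1}}\qquad\text{for }p\in I(C)\cap J. \tag{3}$$
In particular, $p(Cs,y')$ is uniform on $I(C)$.

**Marks.** Let $h(t)=\min\{1,\max\{0,t\}\}$. Independently, each root terminal with label $p$ is marked $-$ with probability $h(3/2-4p/w_0)$, marked $+$ with probability $h(4p/w_0-5/2)$, and otherwise left unmarked.

**Wires.** A *route* is a tuple $\omega=(C,y,s,y',z,z')$, where $C$ has level less than $T$ and the other entries lie in $\mathcal D$. It joins the terminals $\omega^-=(C,y)$ and $\omega^+=(Cs,y')$. Put
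$$\rho_\omega=|I(C)|\,\mathbf 1\{p(\omega^-)=p(\omega^+)\},\qquad \mu=\frac1{qD^2}.$$
Given the labels, we lay $N_\omega\sim\mathrm{Poisson}(\mu\rho_\omega)$ wires along each route, independently. We have $0\le\rho_\omega\le w_0$. By (3),
$$\rho_\omega\text{ has mean }1\text{ over }p(C,y)\text{ alone, and also over the subtree of }Cs\text{ alone.} \tag{4}$$

**Switches.** A route has addresses $\xi^0,\dots,\xi^{2m}\in[q]^{2m}$. Here $\xi^0=(y,z)$ and $\xi^{2m}=(z',s)$, and $\xi^i$ takes its first $i$ digits from $\xi^{2m}$ and the rest from $\xi^0$. For $1\le i\le 2m$, deleting digit $i$ from $\xi^{i-1}$ or from $\xi^i$ gives the same word $\sigma_i$. The $i$-th *switch* of the route is the set of all routes with the same $C$, $y'$ and $\sigma_i$.

A switch is a product set containing $1/\mu$ routes. It leaves $s$ unconstrained if $i\le m$, and it leaves $y$ unconstrained if $i>m$. We call this entry its *free index*.

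Order all wires lexicographically, numbering those on a common route. Let $\nu_i\ge0$ be the rank of a wire among the wires in its $i$-th switch, and put $\nu_0=\nu_{2m+1}=0$.

**Geometry.** Split the coordinates of $\mathbb R^{2k}$ into groups $0$ and $1$, each of size $k$. A *tile* of level $j$ is a cube of the grid $q^{-j}\mathbb Z^k$ in group $j\bmod2$. Divide it into $q^k$ equal *cells*, indexed by their positions
$$(\tau,\lambda_0,\lambda_1,\xi)\in[q]^3\times[q]^{2m}.$$
To *trim* a box of cells is to remove a layer of thickness $q^{-j-2}$ from each face. In each tile we use the following trimmed boxes.

- The *port* $Y_y$ consists of the cells with $\tau=0$ whose address $\xi$ has first half $y$.
- The *plate* $(i,\sigma,\nu)$, for $1\le i\le2m$, consists of the cells with $\tau=i$ and $\lambda_{i\bmod2}=\nu$ whose address without digit $i$ is $\sigma$.
- The *chamber* $A_s$ consists of the cells with $\tau>2m$ whose address has second half $s$.
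- A *link* consists of two cells with $\tau=i$ and $\tau=i+1$ that agree in all other indices, where $0\le i\le 2m$.

Before trimming, the ports, plates and chambers partition the tile.

The *track* of a wire is the union of its plates $(i,\sigma_i,\nu_i)$ and of one link for each $0\le i\le2m$. This link has address $\xi^i$, with $\lambda_{i\bmod2}=\nu_i$ and $\lambda_{(i+1)\bmod2}=\nu_{i+1}$. Any plate or link that would need a rank $\ge q$ is omitted.

If no switch has more than $q$ wires, each track is a chain of overlapping boxes from $Y_y$ to $A_s$ that meets no other port or chamber. Two wires with the same $C$ and $y'$ have no plate in common, so their tracks are disjoint.

We now nest these objects. A *copy* of a level-$j$ cluster is a box $X\times B$, where $X$ is a level-$j$ tile and $B$ is a box made of level-$(j+1)$ tiles. We write the tile first, whichever group it belongs to. The root has the single copy $[0,1)^k\times[0,1)^k$. Inside each copy $X\times B$ of $C$:

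- The terminal $(C,y)$ occupies $Y_y(X)\times B$.
- If $j<T$, then for every level-$(j+1)$ tile $X'\subset B$, each wire of $C$ occupies the product of its track in $X$ with $Y_{y'}(X')$. Moreover, $X'\times A_s(X)$ is declared a copy of $Cs$ for every $s$.
- If $j=T$, the whole copy is occupied.

The *labyrinth* is the occupied set $K\subset[0,1)^{2k}$, together with the subsets $K_\pm$ occupied by the root terminals marked $\pm$.

The two types behave in opposite ways. The next two lemmas are proved in Appendices A and B.

**Lemma 2 (Insulation).** *With probability at least $1-q^{-2T}$, a labyrinth of type $1$ admits a periodic $4q^3$-Lipschitz function $\psi:K+\mathbb Z^{2k}\to[0,1]$ that takes finitely many values, vanishes on $K_-$ and equals $1$ on $K_+$.*

**Lemma 3 (Conduction).** *With probability at least $1-q^{-2T}$, a labyrinth of type $0$ has subsets $P_\pm\subset K_\pm$ of volume at least $1/(20q)$ such that all $v\in H^1((0,1)^{2k})$ satisfy*
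$$|v_{P_+}-v_{P_-}|\le q^7\|\nabla v\|_{L^2(K)}+q^{-5}\|v\| .$$

We call a labyrinth *good* if it satisfies the conclusion for its type.

### 6.2 Hiding the Type

A *probe* reveals either the mark of one root terminal or all the counts $N_\omega$ in one switch.

Membership of a point in $K_\pm$ is decided by one probe, and membership in $K$ by at most two. To see the latter, descend through the copies that contain the point. A point in a terminal or in a level-$T$ copy lies in $K$. Any other point lies in $K$ only if one particular plate or link of the deepest copy is used by a wire with one particular $y'$. This depends on at most two switches.

**Lemma 4 (Indistinguishability).** *For any algorithm making at most $Q$ probes, the laws of its transcript under the two types are within total variation distance $1/50$.*

*Proof.* We may assume that the algorithm is deterministic and never repeats a probe. We compare each type with an idealized experiment through likelihood ratios of transcripts, in the manner of Patarin [2008].

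*Step 1: the ideal experiment.* Here the $N_\omega$ are independent $\mathrm{Poisson}(\mu)$ variables, and windows and labels are sampled only when needed. A cluster or terminal is *exposed* once its window or label is set. Unless stated otherwise, we expose an object by sampling it and its unexposed ancestors according to the original rule.

A mark probe exposes its terminal and draws the mark. A switch probe exposes its cluster $C$ and then treats each newly found wire in turn.

- (a) If $(C,y)$ is unexposed, expose $(Cs,y')$ and set $p(C,y)=p(Cs,y')$.
- (b) If $(C,y)$ is exposed and $Cs$ is not, draw $J(Cs)$ uniformly among the windows containing $p(C,y)$, and set $p(Cs,y')=p(C,y)$.
- (c) If both are exposed, abort.

We also abort if a probe finds more than $q$ new wires. During the run, each level has at most $n_0=2qQ$ exposed clusters and at most $n_0$ exposed terminals. Which objects these are depends only on the transcript. After the run we sample everything else by the original rule.

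In case (c), the wire's free index either names an object exposed before the probe, or equals the free index of another wire found by that probe. A switch gives Poisson mass $1/D$ to each value of its free index. Hence
$$\Pr[\text{abort}]\le Q\Big(\frac1{q!}+\frac{n_0+1}D\Big)\le q^{-T}.$$

*Step 2: comparison with the real experiment.* Fix a transcript that does not abort, together with values for all windows and labels. Let $\mathcal U$ be the union of the probed switches.

In case (a), the ideal probability of the new label is $\rho_\omega$ times its probability under the original rule. By (3), the same holds for the new window and label in case (b). In the real experiment, a route $\omega\in\mathcal U$ has Poisson weight $\rho_\omega^{N_\omega}e^{-\mu(\rho_\omega-1)}$ times its ideal weight. The factors $\rho_\omega$ therefore agree, and
$$\Pr\nolimits_{\rm real}=e^{-Z}\Pr\nolimits_{\rm ideal},\qquad Z=\mu\sum_{\omega\in\mathcal U}(\rho_\omega-1).$$
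Since $\min\{1,e^{-Z}\}\ge1-|Z|$, the two experiments are within total variation distance $\Pr[\text{abort}]+\mathbb E_{\rm ideal}[|Z|;\text{no abort}]$.

Condition on the transcript and on the values exposed during the run. Fix one of the at most $Q$ probed clusters $C$. Let $Z_{s,y}$ be the part of $Z$ coming from routes with these $C,s,y$, and let $\mu_{s,y}$ be $\mu$ times the number of such routes in $\mathcal U$. Then
$$|Z_{s,y}|\le w_0\mu_{s,y},\qquad \mu_{s,y}\le Q/D,\qquad \sum_{s,y}\mu_{s,y}\le Q .$$

The pairs with both $Cs$ and $(C,y)$ exposed contribute at most $n_0^2w_0Q/D$. Split the other pairs into at most $2n_0+1$ families: one for each exposed $s$, one for each exposed $y$, and one in which neither is exposed.

Two distinct pairs in a family differ in an unexposed index. Integrating over the corresponding label or subtree and using (4) shows that the terms of a family have mean zero and are uncorrelated. The sum over each family thus has second moment at most $w_0^2Q^2/D$. Consequently
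$$\mathbb E|Z|\le Q\Big(\frac{n_0^2w_0Q}D+\frac{(2n_0+1)w_0Q}{\sqrt D}\Big)\le q^{-T}.$$

*Step 3: coupling the two types.* Run both ideal experiments with the same wire counts and the same uniform variables $V\in[0,1)$. Sample a point of $\{l,\dots,l'\}$ as $\lfloor(1-V)l+V(l'+1)\rfloor$. Sample a window of width $w$ containing $p$ as $p-\lfloor Vw\rfloor+[w]$. The transcripts agree until a mark differs.

Up to that time, let $\Delta$ be the largest discrepancy between corresponding exposed labels or interval endpoints. Sampling a point, copying a label and intersecting intervals do not increase $\Delta$. Neither does sampling a window below level $T$. Sampling a level-$T$ window increases $\Delta$ by at most one. Hence $\Delta\le n_0$ throughout.

The law of a mark is $4/w_0$-Lipschitz in the label, in total variation. So the marks can be coupled to differ with total probability at most $4Qn_0/w_0\le8q^{1-T/3}$.

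The three steps give total distance at most $4q^{-T}+8q^{1-T/3}\le1/50$. ∎

### 6.3 Prescribing the Solution

Write points of $\Omega$ as $(x_0,x')$, and put $\ell=q^{-10}$ and $\eta=q^{-19}$. Cut the first $T$ coordinates of $x'$ into $q$ equal intervals each. This divides $\Omega$ into $q^T$ *columns* $(0,1)\times G$. Assign a labyrinth to each column.

Let $G'$ be $G$ with a layer of thickness $2\ell$ removed from each face. Let $K^\ell$ consist of the $x'\in G'$ whose first $2k$ coordinates lie in $\ell(K+\mathbb Z^{2k})$, and define $K^\ell_\pm$ and $P^\ell_\pm$ likewise. In each column, set $a=\kappa$ on the following sets and $a=1$ elsewhere:

- the *wall*, where $x'$ is within $\ell$ of $\partial G$;
- the *core* $[3\ell,1-\eta)\times G'$;
- the three layers $[0,\ell)\times K_-^\ell$, $\ [\ell,2\ell)\times K^\ell$ and $[2\ell,3\ell)\times K_+^\ell$.

This coefficient has resolution $(T+12)\log_2q\le d\log_2\kappa$. Each query to it is answered by at most two probes.

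**Lemma 5 (Prescribed solution).** *Let $b(x)$ be the type of the labyrinth in the column containing $x$. If all the labyrinths are good, then $\|u_a-\eta b\|\le\eta/100$.*

*Proof.* Let $H$ be the union of the cores of type $1$, and let $\bar b=\int b$. We first claim that all $v\in H^1_0(\Omega)$ satisfy
$$\int_Hv^2\le(\eta+1/\kappa)\,\mathcal E(v),\qquad \int_{\Omega\setminus H}v^2\le O(\eta/q)\,\mathcal E(v). \tag{5}$$
The first inequality is Cauchy–Schwarz along the segment from a point of $H$ to the face $x_0=1$, on which $\int a^{-1}\le\eta+1/\kappa$.

For the second, note that $\eta/q=\ell^2=q^{-20}$. Integrating in $x_0$ bounds the contributions of $\{x_0<3\ell\}$, $\{x_0\ge1-\eta\}$ and the walls by $9\ell^2\mathcal E$, $\eta^2\mathcal E$ and $\mathcal E/\kappa$ respectively. The strip at distance between $\ell$ and $2\ell$ from a lateral face of a column is a translate by $\ell$ of part of the wall. Together these strips contribute at most $(4d/\kappa+2\ell^2)\mathcal E$.

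It remains to treat a core of type $0$. Let $e^2$ be the energy of $v$ in its column divided by $|G'|$. Let $v_\pm$ be the mean of $v$ over $[\ell,2\ell)\times P^\ell_\pm$. Apply Lemma 3, rescaled by $\ell$, in every period cell, and average over the cells and the remaining coordinates. The mean of $v^2$ over $[\ell,2\ell)\times G'$ is at most $4\ell e^2$, so
$$|v_+-v_-|\le q^7\sqrt{\ell/\kappa}\;e+2q^{-5}\sqrt\ell\;e=O(q^{-10})\,e .$$

Over $P_-^\ell$ we have $a=\kappa$ for $0<x_0<2\ell$. Over $P_+^\ell$ we have $a=\kappa$ for $\ell<x_0<1-\eta$. Also $|P_\pm^\ell|\ge|G'|/(20q)$. Integrating in $x_0$ and applying (2) on the core therefore gives
$$|v_-|+|v_+-v_{\rm core}|=O(\sqrt{q/\kappa})\,e .$$
So $|v_{\rm core}|=O(q^{-10})e$, and the Poincaré inequality gives $\int_{\rm core}v^2=O(q^{-20})e^2|G'|$. Summing over the columns proves (5).

By (1), (5) and Cauchy–Schwarz,
$$\mathcal E(u_a)=\int u_a\le\Big(\sqrt{\bar b(\eta+1/\kappa)}+O(\sqrt{\eta/q})\Big)\sqrt{\mathcal E(u_a)}.$$
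Hence $\mathcal J(u_a)\le\eta(\bar b+O(q^{-1/2}))$.

Next we construct a test function that nearly attains this value. In a column of type $1$, let $\phi_1$ be $0$ on the wall and on $\{x_0=0\}$, and $1$ on the core. On the three layers, let it be the function $\psi$ of Lemma 2, rescaled by $\ell$.

A point where this value is nonzero lies at least $\ell$ from the wall and from $\{x_0=0\}$. A point where it differs from $1$ lies at least $\ell$ from the core. So $\phi_1$ is $4q^3/\ell$-Lipschitz. By McShane's theorem it extends to the column with the same constant and with values in $[0,1]$. Set $\phi_1=0$ in the columns of type $0$, and let
$$\phi=\phi_1\cdot\min\{1,(1-x_0)/\eta\}\in H_0^1(\Omega).$$

The gradient of $\phi$ vanishes almost everywhere on $\{a=\kappa\}$. Also $\phi=b$ on the cores, whose complement has volume at most $q^{-8}$. Therefore
$$\mathcal E(\phi)\le q^{-8}\Big(\frac{4q^3}\ell\Big)^2+\bar b\,\eta\Big(\frac1\eta+\frac{4q^3}\ell\Big)^2\le\frac{\bar b+O(1/q)}\eta ,$$
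and $\mathcal J(\eta\phi)\ge\eta(\bar b-O(1/q))$.

By (1), $\mathcal E(u_a-\eta\phi)=O(\eta q^{-1/2})$. By (5), $\|u_a-\eta\phi\|=O(\eta q^{-1/4})$. Since $\|\phi-b\|\le q^{-4}$, the lemma follows. ∎

### 6.4 Lower Bounds for Algorithms and Networks

*Proof of Theorem 1, part 1.* Put the same random labyrinth in every column. If it is good, Lemma 5 gives $\int u_a\le0.01\eta$ for type $0$ and $\int u_a\ge0.99\eta$ for type $1$. The algorithm therefore identifies either type with probability at least $0.66$. By Lemma 4 it needs more than $Q$ probes, and hence more than $Q/2\ge\kappa^{\gamma d}$ queries. ∎

A network is more powerful than an algorithm, because its parameters can store information about $a$. We show that they cannot store enough.

*Proof of Theorem 1, part 2.* Give the columns independent uniform types and independent labyrinths. Let $a$ be the resulting two-phase coefficient, with voxels of side $1/M$, where $M=q^{T+12}$.

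*Step 1: a small network for the coefficient.* Let $\chi$ be the nondecreasing $C^r$ function that equals $0$ on $(-\infty,0]$, equals $1$ on $[1,\infty)$, and is a polynomial of degree $2r+1$ in between. Let $a_i$ be the value of $a$ on the voxel whose coordinates are the base-$M$ digits of $i$. For $0<\delta<1/M$, define
$$\varsigma_1(t)=\sum_{i=1}^{M-1}\chi\Big(\frac{t-i/M}\delta\Big),\qquad \varsigma_2(t)=a_0+\sum_{i=1}^{M^d-1}(a_i-a_{i-1})\,\chi(t-i+1),$$
$$\tilde a(x)=\varsigma_2\Big(\sum_{l=0}^{d-1}M^l\varsigma_1(x_l)\Big).$$
Then $\tilde a$ is a network with $3d+1$ parameters, activations $\Sigma=\{\varsigma_1,\varsigma_2\}$ and values in $[1,\kappa]$. It equals $a$ outside a set of volume at most $dM\delta$.

The weak formulation gives $\|\nabla(u_{\tilde a}-u_a)\|\le\|(\tilde a-a)\nabla u_a\|$, which tends to zero with $\delta$. There are finitely many possible $a$, so we can fix one $\delta$ with $\|u_{\tilde a}-u_a\|\le\eta/100$ for all of them.

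Suppose that every such $u_{\tilde a}$ has an approximation $\hat u$ as in the theorem with at most $S$ parameters. It suffices to show that $S\ge\kappa^{\gamma d}$.

*Step 2: a network predicts the types.* If all labyrinths are good, then $\|\hat u-\eta b\|\le\eta/8$ by Lemma 5. So the prediction $\mathbf 1\{\hat u>\eta/2\}$ differs from $b$ on a set of volume at most $1/16$.

Choose an independent uniform point in each column. By Markov's inequality, with probability at least $0.4$ some network with at most $S$ parameters is correct at $7/8$ of these points. Fix the points so that this probability remains at least $0.4$.

On each of its polynomial pieces, $\varsigma_2$ and its derivatives are determined by two voxel values. An architecture and a parameter vector therefore define a *strategy*: for each column, a decision tree that makes at most $4S$ probes and predicts its type. The set of strategies does not depend on $a$.

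*Step 3: counting strategies.* We use the theorem of Warren [1968] in the form given by Goldberg and Jerrum [1995]. It states that $P\ge S$ polynomials of degree at most $L$ in $S$ real variables realize at most $(8eLP/S)^S$ sign vectors in $\{-,0,+\}^P$.

Fix an architecture. A *history* specifies, for each unit, a polynomial piece of its activation and the voxel values that determine this piece. There are at most $(8M^d)^S$ histories.

Given a chosen point and a history, the argument of each unit and the output are polynomials in the parameters of degree at most $(2r+2)^S$. Compare each argument with each breakpoint, and the output with $\eta/2$. This gives at most $q^T(8M^d)^S(2SM^d+1)$ polynomials, whose signs determine the strategy.

There are at most $(r(S+d))^{O(S)}$ architectures. The number of strategies is therefore $\exp(O(S^2d^2\log q))$.

*Step 4: a fixed strategy rarely succeeds.* Let $t=\lfloor Q/(4S)\rfloor$ and fix $t$ columns. Running their decision trees uses at most $Q$ probes in total. We claim that all $t$ predictions are correct with probability at most $0.51^t$. The argument is the product bound for decision trees of Shaltiel [2003].

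For each of these columns $c$, let $V_c$ be the best probability of guessing its type, given the answers so far, if it may be probed $Q$ times in all. Initially $V_c\le0.51$ by Lemma 4. The columns remain independent given the transcript. A probe of column $c$ changes only $V_c$ and cannot increase its expectation. So $\prod_cV_c$ is a supermartingale. At the end it dominates the conditional probability that all $t$ predictions are correct, which proves the claim.

If the strategy is correct on $7/8$ of the columns, then it is correct on a random set of $t\le q^T/8$ columns with probability at least $(3/4)^t$. So it is correct on $7/8$ of the columns with probability at most $(0.51/0.75)^t=0.68^t$.

A union bound over strategies now gives $0.4\le0.68^t\exp(O(S^2d^2\log q))$. Hence $Q=O(S^3d^2\log q)$, and $S\ge\kappa^{\gamma d}$. ∎

### 6.5 Simulating Gradient Descent on a Quantum Computer

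*Proof of Theorem 1, part 3.* Work on the torus $(\mathbb R/2\mathbb Z)^d$ with normalized measure. Extend $a$ evenly in each coordinate. Extend $u_a$ and the source $1$ oddly, and call the extended source $f$. Then $u_a$ is a weak solution on the torus.

Let $\Gamma$ be the orthogonal projection of $L^2(\mathbb C^{d+1})$ onto the fields $(\nabla v,v)$. On the Fourier mode $e^{i\pi\zeta\cdot x}$, it projects onto the line spanned by $(i\pi\zeta,1)$. Let $\mathsf M$ be multiplication by $\operatorname{diag}((1-a/\kappa)I_d,1)$, and let $F=(0,f)$. The field $W=(\nabla u_a,u_a)$ satisfies
$$W=\Gamma\mathsf M W+\kappa^{-1}\Gamma F .$$
Iterating this identity is gradient descent on $-\mathcal J/2$ in $H^1$ with step size $1/\kappa$.

By symmetry, $\Gamma\mathsf M$ preserves the fields $(\nabla v,v)$ with $v$ odd. On these fields $\|v\|\le\|\nabla v\|$, and so $0\le\Gamma\mathsf M\le1-1/(2\kappa)$. We also have $\mathsf MF=F$, $\|F\|=1$ and $\|W\|\le2$. Therefore
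$$\int_\Omega u_a=\langle F,W\rangle=\frac1\kappa\sum_{t=1}^{t_*}\langle F,(\Gamma\mathsf M)^tF\rangle+O(e^{-t_*/(2\kappa)}).$$
By Lemma 1, it suffices to take $t_*=O(\kappa\log(d\kappa/\epsilon))$ and to estimate each term within $\epsilon/(100d^2t_*)$.

Let $\Gamma'$ be the discrete Fourier multiplier with the same symbol, acting on step functions of mesh $2^{-n'}$, with frequencies in $[-2^{n'},2^{n'})^d$. Lemma 7 in Appendix C shows that we may replace $\Gamma$ by $\Gamma'$ for some $n'=\mathrm{poly}(d,n,\kappa,1/\epsilon)$.

These step functions are states on $d(n'+1)+\lceil\log_2(d+1)\rceil$ qubits. Each ingredient has an efficient circuit:

- The state $F$ is a product state.
- The operator $\mathsf M$ is diagonal with entries in $[0,1]$. Two queries and a controlled rotation realize it as a block of a unitary.
- To realize $\Gamma'$ as such a block, apply the quantum Fourier transform in each coordinate. Controlled on $\zeta$, rotate the direction of $(i\pi\zeta,1)$ to a basis vector and flag that vector in an ancilla. Then undo the rotation and the transforms.

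Each circuit has polynomial size at inverse polynomial precision. With a fresh ancilla for each factor, $\langle F,(\Gamma'\mathsf M)^tF\rangle$ is an amplitude of a polynomial-size circuit. Polynomially many Hadamard tests estimate all $t_*$ amplitudes to the required accuracy. ∎

## 7 Applications to Learning Operators

Many neural operators receive a coefficient through its values at a set of sensors. Our construction bounds the number of sensors, whatever the architecture and the amount of training.

**Corollary 1.** *Under the Assumptions, suppose a map $\mathcal G$ reads $a$ at finitely many points, possibly chosen adaptively and at random. Suppose that $\|\mathcal G(a)-u_a\|\le\frac1{10}\|u_a\|$ with probability at least $2/3$ for every two-phase $a$ of resolution $\lceil d\log_2\kappa\rceil$. Then $\mathcal G$ reads at least $\kappa^{\gamma d}$ points in the worst case.*

*Proof.* In the proof of part 1, good labyrinths of the two types give $\|u_a\|\le0.01\eta$ and $\|u_a\|\ge0.99\eta$. So $\|\mathcal G(a)\|$ identifies the type, and Lemma 4 applies. ∎

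## 8 Conclusion and Future Work

With a large polynomial ellipticity ratio and arbitrary activations, the worst-case number of parameters needed for the heat conduction problem is $\kappa^{\Theta(d)}$, even for a coefficient with $O(d)$ parameters. Gradient descent in function space still converges in polynomially many steps. A quantum computer can carry out these steps efficiently, while no classical algorithm with black-box access to the coefficient can efficiently estimate the mean of their limit.

Two questions remain. The first is to find the smallest growth of $\kappa$ with $d$ that forces exponentially many queries. The second is whether the quantum speedup persists, under a standard assumption, when the coefficient is a small ReLU network with known weights.

## A Insulation Analysis

We first show that the ranks fit into $[q]$.

**Lemma 6.** *For either type, with probability at least $1-q^{-2T}/2$, no switch has more than $q$ wires.*

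*Proof.* Given the labels, the number of wires in a switch is Poisson. Its mean is the average of $\rho_\omega$ over the switch. Group the routes by their free index. Condition on $I(C)$, and on the labels of the terminals of $C$ if $s$ is free, or on the subtrees of its children if $y$ is free.

By (4), the mean is then an average of $D$ independent variables in $[0,w_0]$, each with expectation $1$. By Hoeffding's inequality, it exceeds $2$ with probability at most $e^{-2D/w_0^2}\le e^{-q}$. A Poisson variable of mean at most $2$ exceeds $q$ with probability at most $2^q/q!\le e^{-q}$.

There are at most $q^{d^2}$ switches, and $q\ge d^3$. A union bound finishes the proof. ∎

### A.1 Proof of Lemma 2

Assume the event of Lemma 6. Every terminal has a label, and every wire has the common label of its two ends. Since $w_T=1$, each level-$T$ cluster also has a single label. We repeatedly use one fact: two trimmed boxes of level $j$ either overlap or are at least $2q^{-j-2}$ apart.

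Take points $x,\bar x\in K+\mathbb Z^{2k}$ in pieces with different labels. Let $C$ be the deepest cluster such that both points lie in copies of $C$, counting integer translates. Let $j$ be its level. A wire enters the copy of a child only inside the terminal at which it ends. So both labels lie in $I(C)$, and $j<T$. We claim that $|x-\bar x|\ge q^{-j-3}$.

Suppose not. In the coordinates of group $j\bmod2$, each point lies in a port, a track or a chamber, and these two sets overlap. Each case gives a contradiction.

- If both are ports, the points belong to the same terminal.
- If both are chambers, the points lie in copies of the same child, contrary to the choice of $C$.
- If one is a port and the other a track, the wire starts at that terminal and shares its label.
- If both are tracks, the remaining coordinates lie in overlapping ports of level $j+1$. The wires therefore have the same $y'$, and so they coincide.
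- Suppose $x$ is in a track and $\bar x$ is in the chamber $A_s$. The wire ends at some terminal $(Cs,y')$, and the remaining coordinates of $x$ lie in $Y_{y'}$. If $j+1=T$, all of $Cs$ has the label of the wire. Otherwise, the remaining coordinates of $\bar x$ lie in a level-$(j+1)$ port, track or chamber that overlaps $Y_{y'}$. Then $\bar x$ belongs to $(Cs,y')$ or to a wire starting there, and again the labels agree.

This proves the claim. In particular, each point has a unique label $p$. Set $\psi=h(4p/w_0-3/2)$. Then
$$|\psi(x)-\psi(\bar x)|\le 4w_j/w_0=4q^{-j}\le4q^3|x-\bar x| .$$
A terminal marked $-$ has $p<3w_0/8$, so $\psi=0$ on it. A terminal marked $+$ has $p>5w_0/8$, so $\psi=1$ on it. ∎

## B Conduction Analysis

### B.1 Proof of Lemma 3

*Step 1: currents that balance on average.* For $j<T$, define trapezoids on $\mathbb Z$ by
$$\theta_j(p)=c_j\max\{0,\min\{p+1,\ w_j-1-p,\ e_j\}\}.$$
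Here $e_0=w_0/8$ and $c_0=1$. For $j\ge1$, take $e_j=w_j/q$ and $c_j=1/(e_j(1-1/q))$. Finally, let $\theta_T=2\cdot\mathbf 1_{\{0\}}$. Since $w_T=2$, these functions have the following properties.

- Each $\theta_j$ is supported in $\{0,\dots,w_j-2\}$.
- For $j\ge1$ we have $\sum_p\theta_j(p)=w_j$.
- Consecutive values of $\theta_j$ differ by at most $q^{j+1-T}\max\theta_j$.
- For every $j$ we have $\prod_{i\le j}\max\theta_i\le w_0/2$.

Let $C$ be a level-$j$ cluster, and let $J_0,\dots,J_j$ be the windows along its path from the root. Define
$$\Theta_C(p)=\prod_{i\le j}\theta_i(p-\min J_i),\qquad g_C(p)=\Theta_C(p-1)-\Theta_C(p).$$
Then $g_C$ is supported in $I(C)$, sums to zero, and satisfies $|g_C|\le q^{j+1}$.

If $j<T$, summing $g_{Cs}(p)$ over all positions of the window $J(Cs)$ gives $w_{j+1}g_C(p)$. Only windows containing $p$ contribute. Write $g(e)=g_C(p(e))$ for a terminal $e$ of $C$. By (3),
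$$\mathbb E\big[\rho_\omega\,g(\omega^+)\ \big|\ J_0,\dots,J_j,\ p(\omega^-)\big]=g(\omega^-). \tag{6}$$

At the root, $g=-1$ on the lowest eighth of the labels, $g=1$ on the highest eighth, and $g=0$ elsewhere. Let $n_\pm$ be the number of root terminals with $g=\pm1$, and let $P_\pm$ be the set they occupy. These terminals are marked $\pm$ with probability one, so $P_\pm\subset K_\pm$.

*Step 2: the imbalance is small.* For terminals $e$ of level at least $1$ and at most $T-1$ respectively, let
$$\alpha(e)=\frac qD\sum_{\omega^+=e}N_\omega,\qquad \beta(e)=\frac q{D^2}\sum_{\omega^-=e}N_\omega\,g(\omega^+).$$

Given the windows and labels, $\alpha(e)$ has mean $D^{-1}\sum_y\rho_\omega$, and $\beta(e)$ has mean $D^{-2}\sum_{s,y'}\rho_\omega g(\omega^+)$. These are averages of $D$ conditionally independent terms, indexed by $y$ and by $s$ respectively. By (4) and (6), their conditional expectations are $1$ and $g(e)$. Using $\mathbb E\rho_\omega^2\le w_0$ and adding the Poisson variance gives
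$$\mathbb E(\alpha(e)-1)^2\le\frac{w_0+q}D,\qquad \mathbb E(\beta(e)-g(e))^2\le q^{2T+2}\,\frac{w_0+q}D .$$

Let $R^2$ be the sum of the following $2T+3$ quantities:

- the average of $g^2(\alpha-1)^2$ over the terminals of each level $1,\dots,T$;
- the average of $(\beta-g)^2$ over the terminals of each level $0,\dots,T-1$;
- the average of $(D^{-1}\sum_yg(C,y))^2$ over the clusters of level $T$;
- the two numbers $(n_\pm/D-1/8)^2$.

Each has expectation at most $2q^{2-7T}$. For the last three, this is the variance bound for an average of $D$ independent centered terms. By Markov's inequality, $R\le q^{-T}$ with probability at least $1-q^{-2T}/2$. From now on, assume this event and the event of Lemma 6.

*Step 3: voltage drops along wires.* Trimming shortens each side of a box by a fraction at most $2/q$. So the chambers fill a fraction at least $1-3k/q$ of a tile, and the copies of all level-$j$ clusters have total volume at least $1/2$. This volume is shared equally among the clusters.

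A port fills a fraction at least $1/(2qD)$ of its tile, and a trimmed cell fills at least $1/(2q^3D^2)$. In particular, $|P_\pm|\ge1/(20q)$. The terminals of each level occupy disjoint sets of equal volume, with total volume at least $1/(4q)$.

Let $U(e)$ be the mean of $v$ over the set occupied by the terminal $e$. On each level, the root mean square of $U$ is at most $2\sqrt q\,\|v\|$.

Fix $j<T$. Each occurrence of a level-$j$ wire, together with its two terminal boxes, is a chain of $4m+3$ boxes in $K$ with sides at most $q^{1-j}$. Consecutive boxes overlap in the product of a trimmed cell and a port, and all these overlaps have the same volume. Because tracks with the same $C$ and $y'$ are disjoint, each point lies in at most three of the boxes. For the same reason, the overlaps belonging to any one box cover each of its points at most twice.

The number of occurrences of a given wire, times the volume of one overlap, is at least
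$$\frac1{2D^j}\cdot\frac1{2q^3D^2}\cdot\frac1{2qD}=\frac1{8q^4D^{j+3}} .$$

The difference $U(\omega^+)-U(\omega^-)$ is the average, over the occurrences of the wire, of the difference between the means of $v$ on the two end boxes. Each such difference is a sum of $8m+4$ terms $\pm(v_Z-v_B)$, where $B$ is a box of the chain and $Z$ is one of its overlaps. Jensen's inequality, Cauchy–Schwarz and (2) give
$$\sum_{\omega\text{ of level }j}N_\omega\big(U(\omega^+)-U(\omega^-)\big)^2\le O(m)\,q^{6-2j}D^{j+3}\,\|\nabla v\|^2_{L^2(K)}. \tag{7}$$

*Step 4: telescoping.* Let $\Phi_j$ be the average of $g(e)U(e)$ over the terminals of level $j$. For $j<T$, set
$$\Psi_j=\frac q{D^{j+3}}\sum_{\omega\text{ of level }j}N_\omega\,g(\omega^+)\big(U(\omega^+)-U(\omega^-)\big).$$

Level $j$ has $D^{j+3}/q$ switches with $i=1$, and hence at most $D^{j+3}$ wires. Since $|g(\omega^+)|\le q^{j+2}$, Cauchy–Schwarz and (7) give
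$$|\Psi_j|\le O(\sqrt m)\,q^6\,\|\nabla v\|_{L^2(K)} .$$
This bound does not depend on $j$: the growth of the currents is offset exactly by the shortening of the wires.

By definition, $\Psi_j$ is the average of $\alpha gU$ on level $j+1$ minus the average of $\beta U$ on level $j$. Therefore
$$|\Phi_{j+1}-\Phi_j-\Psi_j|\le4\sqrt q\,R\,\|v\| .$$

At level $T$, each copy is a box contained in $K$, with sides at most $q^{1-T}$. Let $V(C)$ be the mean of $v$ over the copies of $C$. By (2), the root mean square of $U(C,y)-V(C)$ is at most $2q^{3/2-T}\|\nabla v\|_{L^2(K)}$. That of $V(C)$ is at most $2\|v\|$. Hence
$$|\Phi_T|\le2q^{5/2}\|\nabla v\|_{L^2(K)}+2R\|v\| .$$

At the root,
$$\Phi_0=\frac{n_+}Dv_{P_+}-\frac{n_-}Dv_{P_-}=\tfrac18(v_{P_+}-v_{P_-})+O(\sqrt q\,R)\|v\|.$$
Summing over the levels gives
$$|v_{P_+}-v_{P_-}|\le O(T\sqrt m)\,q^6\|\nabla v\|_{L^2(K)}+O(T\sqrt q)\,q^{-T}\|v\| .$$
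Since $q\ge d^3$ and $T\ge10$, this proves the lemma. ∎

## C Technical Lemma: Discretizing the Iterates

We use the notation of Section 6.5.

**Lemma 7.** *For $\delta\in(0,1)$ there is $n'=O(t_*(n+\log(d/\delta)))$, with $n'\ge n$, such that*
$$\|(\Gamma'\mathsf M)^tF-(\Gamma\mathsf M)^tF\|\le6t\delta\qquad(1\le t\le t_*).$$

*Proof.* Let $\Pi_L$ be the projection onto trigonometric polynomials of degree at most $L$ in each variable. We first claim that, if $v=\Pi_Lv$ and $L'\ge L\ge1$, then
$$\|(I-\Pi_{L'})\mathsf Mv\|\le O\big(2^n\sqrt{dL/L'}\big)\|v\|. \tag{8}$$

Restrict to a coordinate line, and take norms on that line. The derivative of $\mathsf Mv$ is the sum of $\mathsf Mv'$ and at most $2^{n+1}$ point masses. The first part has norm at most $\pi L\|v\|$. Each point mass has size at most $2\sup|v|\le2\sqrt{2L+1}\,\|v\|$.

Dividing the Fourier coefficients by the frequency shows that the modes above $L'$ have norm $O(L/L'+2^n\sqrt{L/L'})\|v\|$. Squaring, integrating over the lines and summing over the $d$ directions proves (8). The same bound holds for multiplication by $f$.

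Let $L_t=\Lambda^{t+1}$, where $\Lambda=O(d4^n/\delta^2)$ is an integer large enough that the factor in (8) is at most $\delta$ whenever $L'/L=\Lambda$. Define
$$v_0=\Pi_{L_0}F,\qquad \bar v_t=\Pi_{L_t}\mathsf Mv_{t-1},\qquad v_t=\Gamma\bar v_t .$$
All these fields have norm at most one, and $\|v_t-(\Gamma\mathsf M)^tF\|\le(t+1)\delta$.

Let $\mathsf S$ send a trigonometric polynomial to the step function of mesh $2^{-n'}$ that has the same values at the grid points. On the range of $\Pi_L$ with $L<2^{n'}$, the map $\mathsf S$ is an isometry and $\Gamma'\mathsf S=\mathsf S\Gamma$. In one variable,
$$\|\mathsf Sv-v\|\le2^{-n'}\|v'\|\le\pi L2^{-n'}\|v\|.$$
Sampling one variable at a time gives the bound $\pi dL2^{-n'}\|v\|$ in $d$ variables. Choose $n'\ge n$ so that $\pi dL_{t_*}2^{-n'}\le\delta$.

Write $z_t=(\Gamma'\mathsf M)^tF$. Then
$$\|z_t-v_t\|\le\|\mathsf Mz_{t-1}-\mathsf S\bar v_t\|+\|\mathsf Sv_t-v_t\|\le\|z_{t-1}-v_{t-1}\|+3\delta .$$
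Hence $\|z_t-v_t\|\le(3t+1)\delta$, and the total error is at most $(4t+2)\delta\le6t\delta$. ∎
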